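\documentclass[12pt,oneside]{article}
\usepackage[margin=2cm,includeheadfoot]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,semicolon]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\MMI}{MMI}
\DeclareMathOperator{\BROJA}{BROJA}
\DeclareMathOperator{\GA}{GA}
\newcommand{\sir}{\mathit{si}}
\newcommand{\uir}{\mathit{ui}}
\newcommand{\cir}{\mathit{ci}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Eb}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{\bf Information Decompositions of Stationary Processes:\\ Additivity, Continuity and Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

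\begin{document}
\maketitle

\begin{abstract}
An information decomposition splits the information that two sources carry about a target into shared, unique and complementary parts. For single random variables, the BROJA decomposition is additive and continuous. It is also weakly Blackwell: two sources that have the same joint law with the target carry no unique information. We show that these three properties cannot be combined for time series. We consider stationary processes with finite alphabets, and non-negative decompositions of the mutual information rate that are invariant under invertible stationary recoding of each process. If such a decomposition is additive and weakly Blackwell, then it is discontinuous along a family of mixing Markov chains, and no estimator of it is consistent for all ergodic processes. Any two of the three properties can be kept. In particular, we construct an additive and continuous decomposition that can be estimated from one sample path of any ergodic process. We also prove that the BROJA decomposition has a rate for every stationary process, and we give a coding theorem for this rate in the ergodic case. Where both sources are very weak Bernoulli given the target, the BROJA rate is continuous and, for ergodic processes, can be estimated.
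\end{abstract}

\section{Introduction}
\label{sec:introduction}

The entropy rate is the basic measure of information for a stationary process. It is \emph{additive} over independent processes and \emph{invariant} under invertible recoding. It is \emph{continuous} in the transition probabilities of an irreducible Markov chain, and it can be \emph{estimated} from one sample path of any ergodic process. See \citet{Shields96} for an account. The mutual information rate has the same four properties.

\citet{WB10} asked for a finer description of the information that two sources $Y,Z$ have about a target $S$, in terms of shared information $SI$, unique information $UI$ and complementary information $CI$. Many definitions have been proposed; \citet{Liardi26} survey them. \citet{RBOMJ22} examined the main candidates for continuity and additivity. Just one of them has both properties, the decomposition $I_{\BROJA}$ of \citet{BROJA14}. It also has the \emph{Blackwell property} \citep{RBOJB17}, which ties unique information to an advantage in some decision problem.

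Additivity determines how a decomposition behaves on i.i.d.\ sequences, but much of the data to which decompositions are applied has memory. \citet{Faes25} therefore proposed to decompose information rates, and they did so for Gaussian processes, one frequency at a time. In this paper we ask which properties of the static theory survive for general stationary processes.

We treat two sources and finite alphabets. Writing $i$ for the mutual information rate, we look for non-negative functions of the law of the process $(S,Y,Z)$ that satisfy
\begin{equation}
\label{eq:deco}
\begin{aligned}
i(S;YZ)&=\sir(S;Y,Z)+\cir(S;Y,Z)+\uir(S;Y\backslash Z)+\uir(S;Z\backslash Y),\\
i(S;Y)&=\sir(S;Y,Z)+\uir(S;Y\backslash Z),\\
i(S;Z)&=\sir(S;Y,Z)+\uir(S;Z\backslash Y).
\end{aligned}
\end{equation}
Like the left-hand sides, they should not change when each of the three processes is recoded invertibly. We call such functions a \emph{rate decomposition}. From the Blackwell property we retain only a weak consequence: $\uir(S;Y\backslash Z)=0$ if $(S,Y)$ and $(S,Z)$ have the same law.

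Our main result, Theorem~\ref{thm:main}, is that a rate decomposition can have any two of additivity, continuity and the weak Blackwell property, but never all three. The same holds if continuity is replaced by the existence of an estimator that is consistent for all ergodic processes.

Two rate decompositions carry most of the positive side. The first is the thermodynamic limit of $I_{\BROJA}$. We show that it always exists and is given by a variational principle. For ergodic processes, its unique information is the least rate of help that a holder of $Z$ needs in order to imitate~$Y$. The second is built from a functional of \citet{GA10}. It gives up the weak Blackwell property, and in exchange it has all four properties of the entropy rate. Both are constructed in Section~\ref{sec:measures}.

Continuity is the subject of Section~\ref{sec:continuity}, and estimation that of Section~\ref{sec:estimation}. There we also give a mixing condition under which the BROJA rate is continuous and can be estimated. It holds for memoryless observations of any stationary target and for hidden Markov processes with positive transition matrix.

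\section{Rate decompositions}
\label{sec:measures}

Logarithms are to base two. Processes are indexed by $\mathbb Z$, have finite alphabets and are jointly stationary. For a process $U$ we write $U^n=(U_1,\dots,U_n)$ and $U_{\le0}=(U_t)_{t\le0}$. A letter without an index denotes the whole sequence. We put $X=(S,Y,Z)$, with alphabet $\Xcal$ and law~$P$, and we denote the law of $X^n$ by $P_n$. A process $U$ is a \emph{code} of $W$ if $U_t=f((W_{t+s})_{s\in\mathbb Z})$ almost surely, for a measurable function~$f$.

The entropy rate is $h(U)=\lim_n H(U^n)/n$. We put $h(U|W)=h(UW)-h(W)$ and $i(U;W)=h(U)-h(U|W)$. We use the following standard facts \citep{Shields96,Glasner03}. First,
\begin{equation}
\label{eq:facts}
h(U|W)=\inf_n\tfrac1n H(U^n|W^n),\qquad H(U^n|W,U_{\le0})=n\,h(U|W).
\end{equation}
In particular, $h(U|W)$ is upper semicontinuous under weak convergence, that is, convergence of all finite-dimensional marginals. Second, $h(U|W)=0$ if $U$ is a code of $W$. Third, the entropy rate of a process is the average of the entropy rates of its ergodic components.

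By Fano's inequality, $H(U^n|\tilde U^n)\le n\zeta(\epsilon)$ if the expected fraction of positions where $U^n$ and $\tilde U^n$ differ is at most $\epsilon$. Here $\zeta$ depends only on the alphabet, and $\zeta(\epsilon)\to0$ as $\epsilon\to0$.

Laws $P^{(j)}$ on a fixed alphabet converge to $P$ \emph{in distribution and entropy} if they converge weakly and $h_{P^{(j)}}(X)\to h_P(X)$. Then $h(U)$ converges for each subcollection $U$ of $S,Y,Z$, because both terms of $h(X)=h(U)+h(X|U)$ are upper semicontinuous. Examples are Markov chains whose transition matrices converge to an irreducible one, the Markov approximations of any process, and sequences that converge in Ornstein's distance $\bar d$. This distance is the minimum of $\Pr(U_0\ne U_0')$ over the stationary couplings of $U$ and~$U'$.

\begin{definition}
\label{def:rate}
A \emph{rate decomposition} assigns to the law of each process $(S,Y,Z)$ four non-negative numbers that satisfy~\eqref{eq:deco}. They are required to be \emph{invariant}: they agree for $(S,Y,Z)$ and $(S',Y',Z')$ whenever $S$ and $S'$ are codes of each other, and likewise $Y,Y'$ and $Z,Z'$. A rate decomposition is
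\begin{itemize}[leftmargin=*]
\item \emph{additive} if its values at $(SS',YY',ZZ')$ are the sums of its values at $(S,Y,Z)$ and $(S',Y',Z')$ whenever these two processes are independent;
\item \emph{weakly Blackwell} if $\uir(S;Y\backslash Z)=0$ whenever $(S,Y)$ and $(S,Z)$ have the same law;
\item \emph{continuous} if it is continuous under convergence in distribution and entropy;
\item \emph{estimable} if, for each alphabet, there are functions $\theta_n$ such that $\theta_n(X^n)$ converges in probability to its four values for every ergodic process $X$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:main}
A rate decomposition that is additive and weakly Blackwell is neither continuous nor estimable. On the other hand, of the three rate decompositions defined below,
\begin{enumerate}[leftmargin=*]
\item $i_{\MMI}$ is weakly Blackwell, continuous and estimable;
\item $i_{\BROJA}$ is additive and weakly Blackwell;
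\item $i_{\GA}$ is additive, continuous and estimable.
\end{enumerate}
\end{theorem}
The proof is completed at the end of Section~\ref{sec:estimation}.

\paragraph{$\bullet\;\;\boldsymbol{i_{\MMI}}$}
The minimum mutual information decomposition \citep{Barrett15} carries over to rates directly:
\[
\sir_{\MMI}(S;Y,Z)=\min\{i(S;Y),\,i(S;Z)\}.
\]
This defines a rate decomposition that is continuous and weakly Blackwell.

\paragraph{$\bullet\;\;\boldsymbol{i_{\BROJA}}$}
For a distribution $p$ of three finite random variables, let $\Delta(p)$ be the set of distributions that have the same $(S,Y)$- and $(S,Z)$-marginals as $p$. \citet{BROJA14} define
\[
UI_{\BROJA}(S;Y\backslash Z)=H(S|Z)-R(p),\qquad R(p)=\max_{q\in\Delta(p)}H_q(S|YZ).
\]
The resulting decomposition is non-negative, additive and continuous \citep{BROJA14,RBOMJ22}. For the law $P$ of a process, let $\Delta(P)$ be the set of \emph{stationary} laws under which the processes $(S,Y)$ and $(S,Z)$ have the same laws as under $P$.

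\begin{theorem}
\label{thm:broja}
For every stationary process, the four components of $I_{\BROJA}$ at $P_n$, divided by~$n$, converge. The limits form an additive and weakly Blackwell rate decomposition $i_{\BROJA}$. Its unique information is $\uir_{\BROJA}(S;Y\backslash Z)=h(S|Z)-r(P)$, where
\begin{equation}
\label{eq:variational}
r(P)=\inf_n\frac{R(P_n)}{n}=\max_{Q\in\Delta(P)}h_Q(S|YZ).
\end{equation}
\end{theorem}
\begin{proof}
Let $q\in\Delta(P_{n+m})$. Its marginals on the first $n$ and the last $m$ positions lie in $\Delta(P_n)$ and $\Delta(P_m)$. Conditional entropy is subadditive, so $R(P_{n+m})\le R(P_n)+R(P_m)$. Hence $R(P_n)/n$ converges to its infimum $r$. It follows that all four components converge, and the limits are non-negative and satisfy~\eqref{eq:deco}.

If $Q\in\Delta(P)$, then $Q_n\in\Delta(P_n)$, and so $h_Q(S|YZ)\le r$ by~\eqref{eq:facts}. For the converse we use the usual averaging argument. Let $q^{(n)}$ attain $R(P_n)$. Concatenate independent blocks with law $q^{(n)}$, and shift the result by a uniform phase in $\{0,\dots,n-1\}$. This gives a stationary law $Q^{(n)}$. Conditioning on the phase changes each block entropy by at most $\log n$, so it does not affect rates. Thus
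\[
h_{Q^{(n)}}(S|YZ)=R(P_n)/n\ge r.
\]
A window of length $m$ lies inside one block with probability at least $1-m/n$. Therefore every weak limit point $Q$ of the $Q^{(n)}$ belongs to $\Delta(P)$. Upper semicontinuity gives $h_Q(S|YZ)\ge r$.

Suppose that $S,Y,Z$ are recoded invertibly. Each of them has the same law under all $Q\in\Delta(P)$, so the codes and their inverses are defined $Q$-almost surely. They map $\Delta(P)$ bijectively onto the corresponding set for the recoded process, and they preserve $h_Q(SYZ)$ and $h_Q(YZ)$. This proves invariance. Additivity holds for each $n$ and passes to the limit. If $(S,Y)$ and $(S,Z)$ have the same law, then the coupling $Y=Z$ gives $r\ge h(S|Z)$, so $\uir_{\BROJA}(S;Y\backslash Z)=0$.
\end{proof}

The Blackwell property says when unique information vanishes, but it does not interpret its size \citep{VGS23}. \citet{TS25} relate the static decomposition to broadcast channels. The next theorem interprets the rate directly. A holder of $Z$ wants to produce a process $Y'$ that has exactly the same joint law with $S$ as $Y$ has. A helper who knows $S$ and $Z$ shares a noise process $N$ with the holder and describes $Y'$ to the holder, at a cost of $h(Y'|ZN)$ bits per step. The setting is that of channel synthesis \citep{Cuff13}, and the use of hashing follows \citet{YAG14}.

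\begin{theorem}
\label{thm:coding}
For every ergodic process,
\[
\uir_{\BROJA}(S;Y\backslash Z)=\inf h(Y'|ZN).
\]
The infimum runs over all stationary extensions $(S,Z,Y',N)$ of $(S,Z)$ in which $(S,Y')$ has the law of $(S,Y)$, and $N$ is i.i.d.\ and independent of $(S,Z)$.
\end{theorem}
\begin{proof}
For each such extension, \eqref{eq:variational} gives
\[
h(Y'|ZN)\ge h(S|ZN)-h(S|Y'ZN)\ge h(S|Z)-r(P).
\]

For the converse, take a maximizer in~\eqref{eq:variational}. The laws of $(S,Y)$ and $(S,Z)$ are ergodic, so almost all of its ergodic components lie in $\Delta(P)$, and almost all are again maximizers. Let $(S,Y',Z)$ be distributed according to an ergodic maximizer. Put $W=(S,Z)$ and $c=h(Y'|W)$. Then
\[
\uir_{\BROJA}(S;Y\backslash Z)=h(Y'|Z)-c.
\]
If $c=0$, a constant $N$ suffices. Otherwise fix $0<\delta<c$.

By the Shannon--McMillan--Breiman theorem, $-\frac1m\log\Pr(Y'^m|W^m)\to c$ in probability. By the leftover hash lemma \citep[see][]{BBCM95}, for large $m$ there is therefore a function $f$ of $Y'^m$, with $\ell=\lceil m(c-\delta)\rceil$ output bits, such that
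\[
H(f(Y'^m)|W^m)\ge\ell-\delta m.
\]
We may also assume $H(Y'^m|W^m)\le m(c+\delta)$. Let $F_1,\dots,F_K$ be the values of $f$ on $K$ consecutive blocks. Then
\begin{align*}
H(F_1\dots F_K|W^{Km})
&\ge H(Y'^{Km}|W^{Km})-K\,H(Y'^m|f(Y'^m),W^m)\\
&\ge Kmc-K\big(m(c+\delta)-\ell+\delta m\big)=K(\ell-2\delta m).
\end{align*}
Let $L=\lceil\log|\Ycal|\rceil$, where $\Ycal$ is the alphabet of $Y$. Pad the value of $f$ on each block with fresh fair bits to length $Lm$, and write it as $m$ letters from $\{0,1\}^L$. Choose the position of the block grid uniformly and independently. We obtain a process $N'$, jointly stationary with $(S,Y',Z)$, with
\[
h(N'|W)\ge L-2\delta,\qquad h(N'|Y'Z)\le L-c+\delta.
\]
Since $h(N'|Z)\ge h(N'|W)$, it follows that
\[
h(Y'|ZN')=h(Y'|Z)+h(N'|Y'Z)-h(N'|Z)\le h(Y'|Z)-c+3\delta.
\]

It remains to make the noise exactly independent. By~\eqref{eq:facts} and Pinsker's inequality, the law of $N'_t$ given $(W,N'_{<t})$ has expected total variation distance at most $\sqrt\delta$ from the uniform law. For each $t$, draw $N_t$ from $(W,N'_{\le t})$ and fresh randomness, using a maximal coupling of these two laws. The rule is the same for all $t$, so the extension is stationary. Given $(W,N'_{<t},N_{<t})$, the letter $N_t$ is uniform. Hence $N$ is i.i.d.\ and independent of $W$. Finally, $\Pr(N_t\ne N_t')\le\sqrt\delta$, so
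\[
h(Y'|ZN)\le h(Y'|ZN')+h(N'|N)\le h(Y'|Z)-c+3\delta+\zeta(\sqrt\delta).
\]
The alphabet of $N$ does not depend on $\delta$, and we may let $\delta\to0$.
\end{proof}

\paragraph{$\bullet\;\;\boldsymbol{i_{\GA}}$}
For a triple $X=(S,Y,Z)$ of finite random variables, let
\begin{equation}
\label{eq:GA}
SI_{\GA}(X)=I(Y;Z)-J(X),\qquad J(X)=\inf_W\big\{I(Y;Z|W)+I(W;YZ|S)\big\}.
\end{equation}
The infimum runs over all finite random variables $W$ jointly distributed with $X$. \citet{GA10} introduced $J$ as an upper bound on the secret key rate. Restricting $W$ to Markov chains $W-S-YZ$ would give an extractable version of the co-information, in the spirit of \citet{RBOJB17}. For us it is important that $W$ is unrestricted.

\begin{lemma}
\label{lem:GA}
\begin{enumerate}[leftmargin=*]
\item $SI_{\GA}$ defines a non-negative and continuous information decomposition.
\item For any jointly distributed triples $X_1,X_2$, combined componentwise into $X_1X_2$,
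\[
|SI_{\GA}(X_1X_2)-SI_{\GA}(X_1)-SI_{\GA}(X_2)|\le2I(X_1;X_2).
\]
\item Let $\rho(U,U')=H(U|U')+H(U'|U)$. For any jointly distributed triples $X,X'$,
\[
|SI_{\GA}(X)-SI_{\GA}(X')|\le11\big(\rho(S,S')+\rho(Y,Y')+\rho(Z,Z')\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. A constant $W$ gives $SI_{\GA}\ge0$. The choice $W=S$ gives $SI_{\GA}\ge I(Y;Z)-I(Y;Z|S)$, which is equivalent to $CI_{\GA}\ge0$. For every $W$,
\[
I(Y;Z)-I(Y;Z|W)\le I(W;Y)\le I(S;Y)+I(W;YZ|S).
\]
Thus $SI_{\GA}\le I(S;Y)$, and likewise $SI_{\GA}\le I(S;Z)$. So both unique informations are non-negative.

The expression in braces in~\eqref{eq:GA} is $H(YZ|S)$ plus the average over $w$ of a continuous function of the law of $X$ given $W=w$. By Carath\'eodory's theorem, $|\Xcal|+1$ values of $W$ suffice. Hence $J$ is the minimum of a jointly continuous function over a fixed compact set of channels, and so it is continuous.

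2. Let $\tau=I(X_1;X_2)$. For a subcollection $U$ of $S,Y,Z,W$, let $\tau_U=I(U_1;U_2)$. First generate $W_1$ from $X_1$ and $W_2$ from $X_2$ by independent optimal channels. Then $0\le\tau_U\le\tau_{XW}=\tau$. Expanding in entropies, the choice $W=W_1W_2$ gives
\[
J(X_1X_2)-J(X_1)-J(X_2)\le(\tau_{YZW}-\tau_{ZW})+(\tau_W-\tau_{YW})+(\tau_S-\tau_{SW})\le\tau.
\]
Conversely, let $W$ be arbitrary, and put $W_1=W$ and $W_2=WY_1Z_1$. As in the additivity proof of \citet{CW04}, the chain rule gives
\[
I(Y_1Y_2;Z_1Z_2|W)\ge\textstyle\sum_j I(Y_j;Z_j|W_j).
\]
Moreover,
\begin{align*}
H(Y_1Z_1Y_2Z_2|S_1S_2)&\ge\textstyle\sum_jH(Y_jZ_j|S_j)-\tau,\\
H(Y_1Z_1Y_2Z_2|S_1S_2W)&\le\textstyle\sum_jH(Y_jZ_j|S_jW_j).
\end{align*}
These three inequalities give $J(X_1X_2)\ge J(X_1)+J(X_2)-\tau$. Finally, $I(Y_1Y_2;Z_1Z_2)$ differs from $\sum_jI(Y_j;Z_j)$ by $\tau_{YZ}-\tau_Y-\tau_Z$, which lies in $[-\tau,\tau]$.

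3. Both $SI_{\GA}(X)$ and $SI_{\GA}(X')$ are suprema, over all $W$ jointly distributed with $(X,X')$, of a signed sum of eleven entropies. Replacing $X$ by $X'$ changes each entropy by at most the sum of the three distances.
\end{proof}

\begin{theorem}
\label{thm:GA}
For every stationary process, the limit $\sir_{\GA}=\lim_nSI_{\GA}(X^n)/n$ exists. It defines an additive and continuous rate decomposition $i_{\GA}$. For all $n$,
\begin{equation}
\label{eq:speed}
\Big|\sir_{\GA}-\frac{SI_{\GA}(X^n)}{n}\Big|\le2\Big(\frac{H(X^n)}{n}-h(X)\Big).
\end{equation}
\end{theorem}
\begin{proof}
By part 2 of Lemma~\ref{lem:GA}, both of the non-negative sequences $2H(X^n)\pm SI_{\GA}(X^n)$ are subadditive. Hence the limit exists, and
\begin{equation}
\label{eq:twoinf}
2h(X)\pm\sir_{\GA}=\inf_n\tfrac1n\big(2H(X^n)\pm SI_{\GA}(X^n)\big).
\end{equation}
This implies~\eqref{eq:speed}. It also shows that both functions in~\eqref{eq:twoinf} are upper semicontinuous under weak convergence. So if $h(X)$ converges as well, then $\sir_{\GA}$ converges. Non-negativity follows from part 1 of the lemma, and additivity from part 2. If $S$ and $S'$ are codes of each other, then $\rho(S^n,S'^n)=o(n)$, and similarly for the sources. Thus part 3 gives invariance.
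\end{proof}

On i.i.d.\ processes, $i_{\BROJA}$ and $i_{\GA}$ agree with their static versions, by additivity.

\section{Continuity}
\label{sec:continuity}

Both impossibility results use processes in which a selector decides which of two target bits each source sees. Let $(M,V)$ be a process with $V_t\in\{0,1\}$, and put $\bar V_t=1-V_t$. Let $A_t=(A_t(0),A_t(1))$ be i.i.d.\ uniform on $\{0,1\}^2$ and independent of $(M,V)$. The \emph{selector process} of $(M,V)$ is
\begin{equation}
\label{eq:selector}
S_t=(M_t,A_t),\qquad Y_t=\big(V_t,A_t(V_t)\big),\qquad Z_t=\big(\bar V_t,A_t(\bar V_t)\big).
\end{equation}
It is ergodic if $(M,V)$ is ergodic.

\begin{lemma}
\label{lem:selector}
Consider an additive and weakly Blackwell rate decomposition, evaluated at the process~\eqref{eq:selector}.
\begin{enumerate}[leftmargin=*]
\item If $(M,V)$ and $(M,\bar V)$ have the same law, then $\uir(S;Y\backslash Z)=0$.
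\item If $V$ is a code of $M$, then $\uir(S;Y\backslash Z)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, $(S,Y)$ and $(S,Z)$ have the same law.

In the second case, let $B_t=A_t(V_t)$ and $B'_t=A_t(\bar V_t)$. These are i.i.d.\ fair bits, independent of each other and of $(M,V)$. The processes $S$ and $(M,B,B')$ are codes of each other, and so are $Z$ and $(V,B')$. After this recoding, the triple is the product of the three independent triples
\[
(M,V,V),\qquad(B,B,0),\qquad(B',0,B').
\]
Non-negativity and~\eqref{eq:deco} imply
\[
i(S;Y)-i(S;Z)\le\uir(S;Y\backslash Z)\le\min\{i(S;Y),\ i(S;YZ)-i(S;Z)\}.
\]
So the unique information of the first source in these triples is $0$, $1$ and $0$.
\end{proof}

\begin{theorem}
\label{thm:discontinuous}
There are mixing Markov chains $X^{(\epsilon)}$, $0\le\epsilon<1$, on a fixed alphabet, with the following properties. Their transition probabilities depend continuously on $\epsilon$, and $X^{(\epsilon)}\to X^{(0)}$ in $\bar d$ as $\epsilon\to0$. Every additive and weakly Blackwell rate decomposition has $\uir(S;Y\backslash Z)=0$ at $\epsilon=0$ and $\uir(S;Y\backslash Z)=1$ at every $\epsilon>0$.
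\end{theorem}
\begin{proof}
Let $V_t$ be i.i.d.\ fair bits. Independently, let $E_t$ be i.i.d.\ bits with $\Pr(E_t=1)=\epsilon$. Put
\[
D_t=V_t\oplus V_{t-1},\qquad M_t=(D_t,\,E_tV_t),
\]
and let $X^{(\epsilon)}$ be the selector process. Its next letter depends on the past only through $V_t$, so it is a Markov chain, with transition probabilities that are affine in $\epsilon$. It is mixing, because $X_{\le0}$ is independent of $X_{\ge2}$. Using the same $V$ and $A$ for both chains shows that $\bar d(X^{(\epsilon)},X^{(0)})\le\epsilon/2$.

If $\epsilon=0$, then replacing $V$ by $\bar V$ leaves $M$ unchanged, and part 1 of Lemma~\ref{lem:selector} applies. If $\epsilon>0$, then for each $t$ there is almost surely a last time $s\le t$ with $E_sV_s=1$, and
\[
V_t=1\oplus D_{s+1}\oplus\dots\oplus D_t.
\]
So $V$ is a code of $M$, and part 2 applies.
\end{proof}

For these chains, $i(S;Y)=i(S;Z)=2$ and $i(S;YZ)=3$ for every $\epsilon$. The jump is therefore invisible in the rates that are being decomposed. Theorem~\ref{thm:coding} explains it for $i_{\BROJA}$. When $\epsilon=0$, the process $Z$ is itself a perfect imitation of $Y$. When $\epsilon>0$, the target sooner or later reveals the orientation of the selector, and an imitation must contain the bits that $Z$ does not see. By continuity, $i_{\GA}$ assigns one bit of unique information to each source for all $\epsilon$.

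\paragraph{\textbf{Locking and very weak Bernoulli sources}}
Giving side information $U$ to the source $Z$ lowers $UI_{\BROJA}(S;Y\backslash Z)$ by at most $H(U)$; see \citet{RBOMJ22}. Side information added to the target can have a much larger effect. For $\epsilon=0$, appending the single bit $V_1$ to $S^n$ raises $UI_{\BROJA}(S^n;Y^n\backslash Z^n)$ from $0$ to $n$, by the argument of Lemma~\ref{lem:selector}. This locking occurs because $Y$, conditionally on the target, never forgets its past. We now show that forgetting restores continuity.

For two distributions on words of length $b$, let $\bar d_b$ be the smallest expected fraction of differing positions over all couplings.

\begin{definition}
\label{def:vwb}
The process $Y$ is \emph{very weak Bernoulli given $S$} if
\[
\lim_{b\to\infty}\Eb\,\bar d_b\big(P(Y^b|S,Y_{\le0}),\,P(Y^b|S^b)\big)=0.
\]
\end{definition}
For constant $S$ this is Ornstein's very weak Bernoulli property. Relative versions go back to \citet{Thouvenot75} and \citet{Rahe78}. The first step of the next proof adapts the classical proof that very weak Bernoulli processes are finitely determined \citep[Chapter~IV]{Shields96}.

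\begin{theorem}
\label{thm:vwb}
If, under $P$, both $Y$ and $Z$ are very weak Bernoulli given $S$, then $i_{\BROJA}$ is continuous at $P$. The approximating processes need only be stationary.
\end{theorem}
\begin{proof}
Let $P^{(j)}\to P$ in distribution and entropy. By~\eqref{eq:variational}, $r$ is an infimum of weakly continuous functions, so $\limsup_jr(P^{(j)})\le r(P)$. Put
\[
u(P)=h_P(S)-r(P)=\lim_n\frac1n\min_{q\in\Delta(P_n)}I_q(S^n;Y^nZ^n).
\]
All entropy rates converge, so it remains to show that $\limsup_ju(P^{(j)})\le u(P)$.

Fix $\epsilon>0$. Choose $b$ so large that the expectation in Definition~\ref{def:vwb} is less than $\epsilon$ for both sources, and that some $q\in\Delta(P_b)$ has $I_q(S^b;Y^bZ^b)\le b(u(P)+\epsilon)$. Let $\kappa(y^b,z^b|s^b)$ be the channel of $q$, defined arbitrarily on words $s^b$ of probability zero. Denote its marginals by $\kappa_Y$ and~$\kappa_Z$.

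\emph{Step 1: the approximating processes also forget.} Let $\Gcal$ be generated by $(S,Y_{\le0})$. For $\ell\ge b$, let $\Gcal_\ell$ be generated by $S_{-\ell},\dots,S_\ell$ and $Y_{-\ell},\dots,Y_0$. By~\eqref{eq:facts}, under any stationary law,
\[
I(Y^b;\Gcal|\Gcal_\ell)=H(Y^b|\Gcal_\ell)-b\,h(Y|S).
\]
Choose $\ell$ so that this is less than $\epsilon^2$ under $P$. The right-hand side is continuous under convergence in distribution and entropy, so the same bound holds under $P^{(j)}$ for large $j$. Since $\bar d_b$ is at most the total variation distance, Pinsker's inequality gives
\[
\Eb_{P^{(j)}}\bar d_b\big(P^{(j)}(Y^b|\Gcal),\,P^{(j)}(Y^b|\Gcal_\ell)\big)\le\epsilon.
\]
The quantity $\Eb_{Q}\,\bar d_b(Q(Y^b|\Gcal_\ell),\kappa_Y(\cdot|S^b))$ is a continuous function of a finite-dimensional marginal of $Q$. At $Q=P$ it is less than $\epsilon$, by convexity of $\bar d_b$. Hence, for large $j$,
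\begin{equation}
\label{eq:forget}
\Eb_{P^{(j)}}\bar d_b\big(P^{(j)}(Y^b|S,Y_{\le0}),\,\kappa_Y(\cdot|S^b)\big)\le2\epsilon.
\end{equation}
The same holds for $Z$ and $\kappa_Z$.

\emph{Step 2: coupling block by block.} Fix such a $j$, let $n=Kb$, and draw $(S,Y)$ from $P^{(j)}$. For each of the $K$ blocks of $Y^n$, take an optimal coupling between its law given $S$ and all earlier letters of $Y$, and the law $\kappa_Y$ at the corresponding block of $S$. Use this coupling and fresh randomness to draw a block of a new word $Y^*$. Earlier blocks of $Y^*$ depend only on $S$, earlier letters of $Y$ and independent randomness. Therefore $Y^*$ is the output of the memoryless channel $\kappa_Y^{\otimes K}$ on $S^n$. By~\eqref{eq:forget} and stationarity, $Y^n$ and $Y^*$ differ in an expected fraction of at most $2\epsilon$ of the positions. Construct a joint law of $(S^n,Z^n,Z^*)$ in the same way.

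\emph{Step 3: gluing.} Draw $S^n$ from $P^{(j)}$, and draw $(Y^*,Z^*)$ from $\kappa^{\otimes K}$. Then draw $Y^n$ given $(S^n,Y^*)$ and $Z^n$ given $(S^n,Z^*)$, according to Step 2. The law of $(S^n,Y^n,Z^n)$ lies in $\Delta(P^{(j)}_n)$, and
\begin{align*}
I(S^n;Y^nZ^n)&\le I(S^n;Y^*Z^*)+H(Y^n|Y^*)+H(Z^n|Z^*)\\
&\le K\,I^{(j)}+2n\,\zeta(2\epsilon).
\end{align*}
Here $I^{(j)}$ is the mutual information across $\kappa$ when its input $S^b$ is drawn from $P^{(j)}$. Letting $K\to\infty$ gives $u(P^{(j)})\le I^{(j)}/b+2\zeta(2\epsilon)$. Since $I^{(j)}\to I_q(S^b;Y^bZ^b)$, we obtain
\[
\limsup_ju(P^{(j)})\le u(P)+\epsilon+2\zeta(2\epsilon).
\]
Now let $\epsilon\to0$.
\end{proof}

\begin{example}[Sources that forget]
\label{ex:forget}
Let $S$ be any stationary process. Suppose that the letters $Y_t$ are independent given $S$, and that the conditional law of $Y_t$ depends only on $S_{t-g},\dots,S_{t+g}$. Then the two laws in Definition~\ref{def:vwb} agree on the positions $g+1,\dots,b-g$. Their distance is at most $2g/b$.

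Next, let $X_t$ be a function of the state $\Xi_t$ of a finite Markov chain whose transition probabilities $p(\xi,\xi')$ are all at least $\gamma>0$. Given $S^b$, $\Xi_0$ and $\Xi_{b+1}$, the word $\Xi^b$ is an inhomogeneous Markov chain. Its transitions are proportional to $p(\xi,\xi')w_t(\xi')$, with weights $w_t\ge0$ that do not depend on $\Xi_0$. Each row is at least $\gamma w_t/\sum_{\xi'} w_t(\xi')$. So two such chains with different values of $\Xi_0$ can be coupled to differ in at most $1/\gamma$ positions on average. Running time backwards gives the same bound for a change of $\Xi_{b+1}$. Both laws in Definition~\ref{def:vwb} are mixtures over these boundary values, so their distance is at most $2/(\gamma b)$. This applies to both sources.
\end{example}

The condition is sharp within the following family.

\begin{example}[Ornstein's distance is a unique information]
\label{ex:dbar}
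Let $V,V'$ be independent processes on an alphabet $\Vcal$. Let $A_t$ be i.i.d.\ uniform on $\{0,1\}^{\Vcal}$ and independent of them. Put
\[
S_t=A_t,\qquad Y_t=(V_t,A_t(V_t)),\qquad Z_t=(V'_t,A_t(V'_t)).
\]
Then $h(S|Z)=|\Vcal|-1$. For $Q\in\Delta(P)$,
\[
h_Q(S|YZ)\le H_Q(S_1|Y_1Z_1)\le|\Vcal|-1-Q(V_1\ne V_1'),
\]
with equality if $(V,V')$ is independent of $A$. By~\eqref{eq:variational},
\[
\uir_{\BROJA}(S;Y\backslash Z)=\bar d(V,V').
\]
Now let $V$ be ergodic, and let $V'$ have the same law. If $V$ is very weak Bernoulli, then Theorem~\ref{thm:vwb} applies. If it is not, then it is not finitely determined \citep[Chapter~IV]{Shields96}. This means that some processes $V^{(j)}$ converge to $V$ in distribution and entropy, but not in $\bar d$. Substituting them for $V$ shows that $i_{\BROJA}$ is discontinuous at $P$.
\end{example}

\section{Estimation}
\label{sec:estimation}

A discontinuous function may still have a consistent estimator, so the second impossibility result needs its own proof. Related limits on what a sample path reveals are due to \citet{OW90} and \citet{Ryabko10}.

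\begin{theorem}
\label{thm:noestimator}
No additive and weakly Blackwell rate decomposition is estimable.
\end{theorem}
\begin{proof}
Consider selector processes with binary $M$. Suppose that $\theta_n$ estimates $\uir(S;Y\backslash Z)$ consistently for all ergodic processes on their alphabet. Truncate $\theta_n$ to $[0,1]$. For a stationary law $\nu$ of $(M,V)$, let $f_n(\nu)$ be the expectation of $\theta_n(X^n)$ under the selector process. The functions $f_n$ are weakly continuous, and they converge at every ergodic $\nu$. By the ergodic decomposition and dominated convergence, they converge at every stationary $\nu$, to a limit $f(\nu)$.

Let $\Kcal$ be the set of stationary laws under which $(M,V)$ and $(M,\bar V)$ have the same law. This is a non-empty compact metrizable space. By Baire's theorem on pointwise limits of continuous functions, the restriction of $f$ to $\Kcal$ has a point of continuity. We obtain a contradiction by showing that $\{f=0\}$ and $\{f=1\}$ are both dense in $\Kcal$.

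For a word $w$ over the alphabet of $(M,V)$, let $\nu_w$ be the law of the periodic sequence $\dots www\dots$ with a uniform phase. It is ergodic, and such laws are dense among all stationary laws \citep{Parthasarathy61}. Cutting $www\dots$ at a large prime length and changing two letters changes $\nu_w$ arbitrarily little. So for each $\nu\in\Kcal$ there is a sequence of words $w$, with prime lengths tending to infinity and with non-constant $M$-components, such that $\nu_w\to\nu$. Let $\bar w$ be $w$ with its $V$-component flipped. Since $\nu\in\Kcal$, also $\nu_{\bar w}\to\nu$. Hence
\[
\tfrac12(\nu_w+\nu_{\bar w})\to\nu\qquad\text{and}\qquad\nu_{w\bar w}\to\nu,
\]
and both sequences lie in $\Kcal$.

Under $\nu_w$ and under $\nu_{\bar w}$, the sequence $M$ has least period $|w|$. It determines the phase, and so it determines $V$. Part 2 of Lemma~\ref{lem:selector} gives $f(\nu_w)=f(\nu_{\bar w})=1$. Since $f$ is affine, $f=1$ along the first sequence. The laws $\nu_{w\bar w}$ are ergodic and lie in $\Kcal$. By part 1 of the lemma, $f=0$ along the second sequence.
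\end{proof}

The proofs of Theorems~\ref{thm:discontinuous} and~\ref{thm:noestimator} evaluate the decomposition only at ergodic processes. Both theorems therefore also apply to decompositions that are defined only for such processes.

On the positive side, the simplest estimator works. Assume $|\Xcal|\ge2$. Given a sample $X^n$, let
\[
k=k(n)=\Big\lfloor\frac{\log n}{2\log|\Xcal|}\Big\rfloor,
\]
and let $\hat q_n$ be the empirical distribution of the first $\lfloor n/k\rfloor$ disjoint blocks of length $k$. The \emph{plug-in estimator} is the static decomposition of $\hat q_n$, divided by $k$.

To analyze it, we turn a distribution $q$ on $\Xcal^k$ into a stationary law $P[q]$. Concatenate independent blocks with law $q$, shift by a uniform phase, and append to the target a marker bit that equals $1$ exactly at the start of each block. The entropy rate of $P[q]$ is $H(q)/k$.

\begin{lemma}
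\label{lem:blocks}
For each of $\MMI$, $\BROJA$ and $\GA$, the rate decomposition of $P[q]$ equals the static decomposition of $q$, divided by $k$.
\end{lemma}
\begin{proof}
Consider a window of length $n\ge k$. The phase $\Phi$ is a function of the target in this window, and $H(\Phi)=\log k$. Conditioning on $\Phi$ changes every entropy and conditional entropy by at most $\log k$. This proves the claim for the mutual information rates, and hence for $\MMI$.

Both $SI_{\BROJA}$ and $SI_{\GA}$ are suprema of signed sums of at most eleven such terms. After conditioning on $\Phi$, the supremum can be taken separately for each value of $\Phi$. For $\BROJA$ this holds because $\Phi$ is a function of the target. For $\GA$ it holds because $W$ may depend on $\Phi$. So in both cases $SI$ differs from the average of its conditional values by at most $11\log k$. Given $\Phi$, the window consists of independent blocks with law $q$ and at most two incomplete blocks. By additivity, each conditional value is $(n/k)SI(q)+O(k)$. Divide by $n$ and let $n\to\infty$.
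\end{proof}

\begin{theorem}
\label{thm:plugin}
Let $X$ be ergodic. Almost surely, the plug-in estimators for $\MMI$ and $\GA$ converge to $i_{\MMI}$ and $i_{\GA}$. If both sources are very weak Bernoulli given the target, then the plug-in estimator for $\BROJA$ converges almost surely to $i_{\BROJA}$.
\end{theorem}
\begin{proof}
Regard $P$ as a law whose marker bit is always $0$. This changes neither its rates nor the condition in Definition~\ref{def:vwb}. By Lemma~\ref{lem:blocks} and Theorems~\ref{thm:GA} and~\ref{thm:vwb}, it suffices to show that almost surely $P[\hat q_n]\to P$ in distribution and entropy.

The probability of a fixed word of length $m$ under $P[\hat q_n]$ differs from its frequency in the sample by $O(m/k+k/n)$. So the ergodic theorem gives weak convergence. Upper semicontinuity then gives $\limsup_nH(\hat q_n)/k\le h$, where $h=h(X)$.

The matching lower bound is the entropy estimation theorem of \citet{OW90}, which has a short proof for our choice of $k$. Fix $\delta>0$. Since $|\Xcal|^k\le\sqrt n$, there are at most $(n+1)^{\sqrt n}$ possible values of $\hat q_n$. A value $q$ arises from at most $2^{\lfloor n/k\rfloor H(q)}|\Xcal|^k$ samples. Thus at most $2^{n(h-\delta)+o(n)}$ samples have $H(\hat q_n)\le k(h-\delta)$. Those among them with $P_n(x^n)\le2^{-n(h-\delta/2)}$ have total probability at most $2^{-n\delta/2+o(n)}$, which is summable. By the Shannon--McMillan--Breiman theorem, $P_n(X^n)\le2^{-n(h-\delta/2)}$ for all large $n$, almost surely. The Borel--Cantelli lemma now gives $\liminf_nH(\hat q_n)/k\ge h-\delta$.
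\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The negative statements are Theorems~\ref{thm:discontinuous} and~\ref{thm:noestimator}. The positive statements follow from the definition of $i_{\MMI}$ and from Theorems~\ref{thm:broja}, \ref{thm:GA} and~\ref{thm:plugin}.
\end{proof}

For a single ergodic process, every isomorphism invariant that can be estimated almost surely is a function of the entropy rate \citep{OW07}. The invariant $\sir_{\GA}$ shows that the analogous statement for triples, under separate recoding of the components, is false. Indeed, let $a,b,c$ be independent fair bits, and consider i.i.d.\ repetitions of the triples
\[
\big((a,b),(a,c),(b,c)\big)\qquad\text{and}\qquad\big((a\oplus b,c),(a,c),(b,c)\big),
\]
as in \citet{JC17}. All seven entropy rates agree, but additivity gives $\sir_{\GA}=0$ for the first and $\sir_{\GA}=1$ for the second.

\section{Conclusions}
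\label{sec:conclusions}

For single random variables, additivity, continuity and the Blackwell property together speak in favor of $I_{\BROJA}$. For stationary processes with finite alphabets, no non-negative and invariant decomposition has all three, even with the Blackwell property in its weak form. The conflict already appears for Markov chains whose memory lasts one step.

If additivity is to be kept, a choice has to be made. The BROJA rate retains an operational meaning. It is continuous, and can be estimated for ergodic processes, when the sources forget their past given the target. Mixing of the joint process does not suffice for continuity. The decomposition $i_{\GA}$ is continuous everywhere and can be estimated under ergodicity alone, but it may assign unique information to sources that are statistically indistinguishable.

We do not know the exact set of continuity points of $i_{\BROJA}$: the condition of Theorem~\ref{thm:vwb} is sufficient, and we have shown it to be necessary only within Example~\ref{ex:dbar}. We also do not know which further requirements would single out one additive and continuous rate decomposition.

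\end{document}
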